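\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cWm}{\mathcal{W}^m}
\newcommand{\cLM}{\mathcal{L}^M}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\NP}{\texttt{NP}}
\newcommand{\coNP}{\texttt{coNP}}
\newcommand{\SVP}{\texttt{SVP}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the Complexity of Approximating the Shortest Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}
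\maketitle

\begin{abstract}
A simple game fails to be weighted exactly when some $j$ winning coalitions can be rearranged into $j$ losing ones. We study how well the least such $j$ can be approximated in a game with $n$ players, given by its winning, losing, minimal winning or maximal losing coalitions. The problem is \NP-hard with a gap of $n^{1-\varepsilon}$, for every $\varepsilon>0$, and lies in $\NP\cap\coNP$ with a gap of $O(n\log^4 n)$. The second result rests on an approximate version, for trades of bounded length, of the Taylor--Zwicker characterization of weighted games. A trade within a factor $2^{O(\sqrt{n\log\log n})}$ of the shortest can be found in polynomial time. Some polynomial factor can be achieved in polynomial time if and only if the same is true for finding a shortest vector in a lattice.
\end{abstract}

\section{Introduction}

Many bodies that accept or reject proposals give each member a weight and fix a quota. Others, such as parliaments with two chambers, follow rules that no weights can describe. The usual way to prove that a rule is of the second kind is to exhibit an exchange of members that makes several winning coalitions all lose. How many coalitions such an exchange needs is a classical measure of how close the rule is to a weighted one.

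\begin{definition}
A \emph{simple game} $\Gamma=(N,\cW)$ consists of a set $N$ of $n$ players and a family $\cW$ of subsets of $N$ that is closed under supersets and contains $N$ but not $\emptyset$. It is \emph{weighted} if, for some real weights on the players, $\cW$ consists of the sets whose total weight reaches some quota.
\end{definition}

The members of $\cW$ are the \emph{winning} coalitions, and the other subsets form the family $\cL$ of \emph{losing} coalitions. We write $\cWm$ and $\cLM$ for the minimal winning and the maximal losing ones. A game is given by $N$ and a list $\alpha(\Gamma)$, where $\alpha$ is one of the types $\cW,\cL,\cWm,\cLM$. We assume $n\ge2$.

\begin{definition}
A \emph{trade of length $j\ge1$} consists of $j$ winning and $j$ losing coalitions, repetitions allowed, such that each player occurs equally often on the two sides. Let $\tau(\Gamma)$ be the least length of a trade, or $\infty$ if there is none. The game is \emph{$j$-trade robust} if $\tau(\Gamma)>j$.
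\end{definition}

\begin{example}
Suppose that a proposal needs a supporter in each of the chambers $\{1,2\}$ and $\{3,4\}$. Then $\{1,3\}$ and $\{2,4\}$ win, while $\{1,2\}$ and $\{3,4\}$ lose. Hence $\tau=2$.
\end{example}

Taylor and Zwicker~\cite{TZ92,TZ99} proved that a game is weighted if and only if $\tau=\infty$. In threshold logic, where trade robustness is called asummability, this goes back to Elgot~\cite{El61}. Weightedness can be decided in polynomial time from each of the four lists~\cite{PS85,FMOS11}. Gvozdeva and Slinko~\cite{GS11} showed that a finite $\tau$ is at most $(n+1)n^{n/2}$, and Kawana and Matsui~\cite{KM21} sharpened the bound by using basic solutions of a linear program. Han~\cite{Han26} recently proved that the largest finite value is $n^{(1/2+o(1))n}$.

Molinero, Olsen and Serna~\cite{MOS15} studied the complexity of completing given coalitions to a trade. They left open the complexity of trade robustness itself when $j$ is part of the input.\footnote{They ask for a trade of length exactly $j$, whereas we follow~\cite{TZ99,GS11} and allow length at most $j$. Since $j$ is polynomially bounded in Theorem~\ref{th:hard}, that theorem also makes their version hard under Turing reductions.} Behind this question lies an asymmetry. A trade shows that $\tau$ is small, and weights show that it is infinite, but neither shows that a finite $\tau$ is large. We know of no earlier general certificate for this, and of no polynomial-time approximation of $\tau$ better than the factor $n^{O(n)}$ that linear programming gives. We therefore consider the following problems, where $\gamma=\gamma(n)\ge1$. Integers, including the multiplicities of the coalitions in a trade, are written in binary.

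\begin{definition}
The \emph{$(\alpha,\gamma)$-gap trade} problem is
\begin{description}
\item{\tt Input:} A game $(N,\alpha(\Gamma))$ and an integer $j\ge1$, with the promise that $\tau(\Gamma)\le j$ or $\tau(\Gamma)>\gamma j$.
\item{\tt Question:} Is $\tau(\Gamma)\le j$?
\end{description}
\end{definition}

\begin{definition}
The \emph{$(\alpha,\gamma)$-short trade} problem is
\begin{description}
\item{\tt Input:} A game $(N,\alpha(\Gamma))$ that is not weighted.
\item{\tt Output:} A trade of length at most $\gamma\,\tau(\Gamma)$.
\end{description}
\end{definition}

Table~\ref{tab:sum} collects our results. Its first two rows show that, unless $\NP=\coNP$, the gap at which the problem stops being \NP-hard has exponent exactly one. The other rows show that larger factors are governed by lattice reduction. Here $\gamma$-\SVP{} is the problem of finding, from a rational basis of a lattice, a nonzero lattice vector at most $\gamma$ times as long as the shortest. The best factor known in polynomial time for lattices of rank $k$ is $2^{O(k\log\log k/\log k)}$~\cite{Sc87,MV13}. So, for $\cWm$ and $\cLM$, the exponent $1/2$ in the last row cannot be lowered without a major advance in lattice algorithms.

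\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
factor $\gamma(n)$ & problem & complexity & result\\
\hline
$n^{1-\varepsilon}$ & gap & \NP-hard & \ref{th:hard}\\
$O(n\log^4n)$ & gap & in $\NP\cap\coNP$ & \ref{th:cert}\\
$n^{O(1)}$ & short & equivalent to $k^{O(1)}$-\SVP & \ref{cor:equiv}\\
$2^{n^{1/2-\varepsilon}}$ & short & at least as hard as $2^{O(k^{1-2\varepsilon})}$-\SVP & \ref{cor:equiv}\\
$2^{O(\sqrt{n\log\log n})}$ & short & polynomial time & \ref{cor:alg}\\
\hline
\end{tabular}
\caption{Approximating the shortest trade. The fourth row is for $\alpha\in\{\cWm,\cLM\}$. The others hold for all four types.}
\label{tab:sum}
\end{table}

Several of our tools come from elsewhere. The use of flat directions follows Lenstra~\cite{Le83}, the cutting-plane proofs of~\cite{CCT87} and the lattice certificates of~\cite{LLS90}. Applied directly, it loses a factor that depends on the number of listed coalitions, which can be exponential in $n$. The counting argument of Eisenbrand and Shmonin~\cite{ES06} reduces the loss to a polynomial in $n$, and Proposition~\ref{pr:frame} is the new step that makes it nearly linear. It is known that lattice reduction does better when the determinant is small~\cite{CL15}, and that it finds nonnegative solutions deep inside a cone~\cite{AH10}.

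Our games break the ties of a weighted game, as in~\cite{TZ99,GS11,Han26}, and they use a form of the Lawrence lifting~\cite{St96}. The closest construction is Han's, which also isolates the tied coalitions by linear tests. We must in addition keep the lists of coalitions short. The \NP-hardness proof uses the tables of Sherali and Adams~\cite{SA90}. Like the combinatorial gap theorem of Barto and Kozik~\cite{BK22}, it argues about short consistent lists and needs no PCP theorem. Tables of polynomial evaluations also occur in the recent polynomial-factor hardness of the closest vector problem~\cite{OA26}; see~\cite{HS26} for shortest vectors. We do not use those two results.

Section~\ref{se:gap} treats the gap problem and Section~\ref{se:short} the search problem. In each, the positive results come before the hardness results. We end with some open questions.

\section{The computational complexity of certifying trade robustness}\label{se:gap}

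We first recall why the four representations can be treated together.

\begin{proposition}\label{pr:lists}
From $(N,\alpha(\Gamma))$ one can compute in polynomial time either a trade of length $2$ or both $\cWm$ and $\cLM$.
\end{proposition}

\begin{proof}
From $\cW$ or $\cL$, both lists can be computed~\cite{FMOS11}. Given $\cWm$, look for $X,X'\in\cWm$ that both lose after a player of $X\setminus X'$ is swapped with a player of $X'\setminus X$. Such a swap is a trade of length $2$. If there is none, any two players are comparable in desirability, so the game is complete (regular), and the algorithm of Peled and Simeone~\cite{PS85} lists $\cLM$ in polynomial time. Given $\cLM$, pass to the \emph{dual game}, whose winning coalitions are the complements of the losing ones. Complementation maps the trades of either game to those of the other.
\end{proof}

Let $A$ be the following family of nonzero vectors in $\{0,\pm1\}^{n+1}$:
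\[
(\one_X,1)\ \ (X\in\cWm),\qquad -(\one_Y,1)\ \ (Y\in\cLM),\qquad (e_p,0)\ \ (p\in N).
\]
For $x\in\R^A$, the \emph{cost} $c(x)$ is the sum of the coordinates indexed by $\cWm$. A \emph{zero sum} is a nonzero $x\in\Z_{\ge0}^A$ with $\sum_a x_a a=0$. Its cost is positive.

A zero sum of cost $j$ gives a trade of length $j$: add each player $p$ to as many of the winning coalitions not containing $p$ as the coefficient of $(e_p,0)$ prescribes. This takes polynomial time, since for each player at most one group of equal coalitions has to be split. Conversely, a trade of length $j$ gives a zero sum of cost $j$ if we shrink its winning coalitions and enlarge its losing ones. Thus $\Gamma$ is $j$-trade robust if and only if $0$ is the only integer point of the polytope
\[
P_0=\Big\{x\in\R^A_{\ge0}:\ \sum_a x_a a=0,\ c(x)\le j\Big\}.
\]

\begin{definition}
A \emph{$j$-certificate} is a sequence $h_1,\dots,h_s\in\Z^A$ such that the polytopes $P_i=\{x\in P_{i-1}:h_i\cdot x=0\}$ satisfy:
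\begin{enumerate}
\item $|h_i\cdot x|<1$ for all $x\in P_{i-1}$ and $1\le i\le s$;
\item $P_s=\{0\}$.
\end{enumerate}
\end{definition}

An integer point of $P_0$ lies in every $P_i$, so a game with a $j$-certificate is $j$-trade robust. A certificate can be checked by linear programming. Each $h_i$ is an integer score that is conserved by short trades, as the total weight is conserved by all trades. The Taylor--Zwicker theorem says that the empty sequence is a certificate exactly when the game is weighted. Our first result is an approximate counterpart for bounded length.

\begin{theorem}\label{th:cert}
There is a constant $C$ such that, for every integer $j\ge1$, every simple game with $\tau>Cjn\log^4n$ has a $j$-certificate of size polynomial in $n+|\cWm|+|\cLM|$. Hence, for each type $\alpha$, the $(\alpha,Cn\log^4n)$-gap trade problem is in $\NP\cap\coNP$, as a promise problem.
\end{theorem}

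We write $\|\cdot\|$ for the Euclidean norm. A lattice $\Lambda$ has rank $\rk\Lambda$, determinant $\det\Lambda$ (with $\det\{0\}=1$) and dual $\Lambda^*\subseteq\spn\Lambda$. We use the standard inequality
\begin{equation}\label{eq:dual}
\det(\Lambda\cap M^\perp)\le\det M\cdot\det\Lambda\qquad\text{for every sublattice }M\subseteq\Lambda^*,
\end{equation}
and the following three theorems.
\begin{itemize}
\item \emph{Flatness} (Reis and Rothvoss~\cite{RR23}). There is $F(r)=O(r\log^3(2r))$ such that, if $\rk\Lambda\le r$, a convex body in $\spn\Lambda$ on which every nonzero $w\in\Lambda^*$ varies by at least $F(r)$ contains a point of $\Lambda$.
\item \emph{Reverse Minkowski} (Regev and Stephens-Davidowitz~\cite{RS24}). If $\rk\Lambda\le r$ and all sublattices of $\Lambda$ have determinant at least $1$, then $\sum_{w\in\Lambda}e^{-\pi t^2\|w\|^2}\le3/2$ for $t=10(\log_2r+2)$.
\item \emph{Balancing} (Banaszczyk~\cite{Ba98}, with the rounding argument of~\cite{LSV86}). Given vectors $u_i\in\R^r$ with $\|u_i\|\le1$ and reals $z_i$, there are $\hat z_i\in\{\lfloor z_i\rfloor,\lceil z_i\rceil\}$ with $\|\sum_i(z_i-\hat z_i)u_i\|_\infty=O(\sqrt{\log(2r)})$. We call any such choice of floors and ceilings a \emph{rounding} of $z$.
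\end{itemize}

For a subfamily $D\subseteq A$, let $\Lambda_D=\{y\in\Z^D:\sum_d y_d d=0\}$ be its lattice of relations. It has the same determinant as the lattice of integer vectors orthogonal to it. That lattice contains the $n+1$ rows of the matrix with columns $D$, and has the same span as they do. By Hadamard's inequality, for $D\ne\emptyset$,
\begin{equation}\label{eq:had}
|D|-\rk\Lambda_D\le n+1,\qquad \det\Lambda_D\le|D|^{(n+1)/2}.
\end{equation}
Let $r_0=O(n\log n)$ be the largest integer $r$ with $2^r\le(2r+1)^{n+1}$. Vectors indexed by a subfamily of $A$ are extended by zeros when necessary.

\begin{definition}
A \emph{frame} for a nonempty $A'\subseteq A$ is a subfamily $D\subseteq A'$ of size $r\le r_0$ together with a matrix $T\in\Z^{D\times A'}$ whose columns $T_a$ satisfy $\sum_d (T_a)_d\,d=a$ for $a\in A'$ and $T_d=e_d$ for $d\in D$. It has \emph{error} $K$, a positive integer, if for every $z\in\R^{A'}_{\ge0}$ with at most $r$ nonzero entries there are a rounding $\hat z$ and a vector $v\in\Lambda_D$ with $\|T(z-\hat z)-v\|_\infty<K$.
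\end{definition}

In a frame $D$ is nonempty, and $x\in\R^{A'}$ satisfies $\sum_a x_aa=0$ if and only if $Tx\in\spn\Lambda_D$. A reserve of $K$ copies of each member of $D$ is enough to absorb all rounding errors.

\begin{proposition}\label{pr:round}
Let $(D,T)$ be a frame of size $r$ and error $K$. Let $z\in\R_{\ge0}^{A'}$ satisfy $Tz\in\Lambda_D$ and $z_d\ge K$ for all $d\in D$. Then there is a zero sum of cost at most $c(z)+(2K+1)r$.
\end{proposition}

\begin{proof}
Let $z'$ be a basic optimal solution of the program that minimizes $c(z')$ subject to $z'\ge0$ and $Tz'=Tz-K\one$. The point $z-K\one_D$ is feasible, so $c(z')\le c(z)$. Moreover $z'$ has at most $r$ nonzero entries. Take a rounding $\hat z$ of $z'$ and a vector $v$ as in the definition. The vector
\[
f=Tz-v-T\hat z=K\one+T(z'-\hat z)-v
\]
lies in $\Z^D$, and its entries are strictly between $0$ and $2K$. So $x=\hat z+f$ is integral, nonnegative and nonzero, and $Tx=Tz-v\in\Lambda_D$. Finally $c(x)\le c(z')+r+2Kr$.
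\end{proof}

\begin{proposition}\label{pr:frame}
Every nonempty $A'\subseteq A$ has a frame whose error and entries are $O(\log^{3/2}n)$ in absolute value.
\end{proposition}

\begin{proof}
For a sublattice $\Lambda\subseteq\Lambda_D$ put $\psi_D(\Lambda)=2^{|D|-\rk\Lambda}\det\Lambda$, and let $\Psi(D)$ be the minimum of $\psi_D$. Such minima exist because squared determinants are integers. Start with $D=\emptyset$, for which $\Psi=1$. As long as some $a\in A'\setminus D$ has $\Psi(D\cup\{a\})\ge2\Psi(D)$, add it to $D$. At least one vector is added, and by~(\ref{eq:had})
\[
2^{|D|}\le\Psi(D)\le\psi_D(\Lambda_D)\le(2\sqrt{|D|})^{n+1}.
\]
So the process stops with $r=|D|\le r_0$.

\emph{The columns.} Let $a\in A'\setminus D$. Take a sublattice $\Lambda'$ attaining $\Psi(D\cup\{a\})$, and let $\Lambda_a\subseteq\Lambda_D$ consist of its vectors with $a$-coordinate zero. If $\Lambda_a=\Lambda'$, then $\Psi(D\cup\{a\})=2\psi_D(\Lambda_a)\ge2\Psi(D)$, which is false. Hence $\Lambda'=\Lambda_a\oplus\Z u$ for some $u$ with $u_a<0$. Let $\delta\ge|u_a|\ge1$ be the distance from $u$ to $\spn\Lambda_a$. Then
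\[
\delta\,\psi_D(\Lambda_a)=\Psi(D\cup\{a\})<2\Psi(D).
\]
It follows that $\delta<2$ and $\psi_D(\Lambda_a)<2\Psi(D)$. In particular $u_a=-1$. The restriction $T_a$ of $u$ to $D$ therefore represents $a$, and its distance to $\spn\Lambda_a$ is less than $2$.

\emph{A common subspace.} Let $\Lambda^+$ minimize $4^{-\rk\Lambda}\det\Lambda$ over the sublattices of $\Lambda_D$, and put $U=\spn\Lambda^+$. By minimality $\Lambda^+=\Lambda_D\cap U$. We claim that every $\Lambda_a$ lies in $U$. Otherwise $I=\Lambda_a\cap U$ has rank $\rk\Lambda_a-k$ for some $k\ge1$. From $\psi_D(\Lambda_a)<2\psi_D(I)$ we get
\[
\frac{\det(\Lambda^++\Lambda_a)}{\det\Lambda^+}\le\frac{\det\Lambda_a}{\det I}<2^{k+1}\le4^k .
\]
For the first inequality, extend a basis of $I$ to a basis of $\Lambda_a$. The two ratios are the volumes spanned by the $k$ new vectors modulo $U$ and modulo the smaller space $\spn I$. Since $\Lambda^++\Lambda_a$ has rank $\rk\Lambda^++k$, this contradicts the choice of $\Lambda^+$. Thus every column of $T$, including the unit vectors $T_d$, is within distance $2$ of $U$.

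\emph{The lattice $\Lambda^+$ is dense in $U$.} We show that every $u\in U$ is within $O(\log^{3/2}n)$ of $\Lambda^+$ in the maximum norm. We may assume $U\neq\{0\}$. By~(\ref{eq:dual}) and the choice of $\Lambda^+$, each sublattice of $(\Lambda^+)^*$ of rank $k$ has determinant at least $4^{-k}$. The reverse Minkowski theorem, applied to $4(\Lambda^+)^*$, gives $\sum_{w\in(\Lambda^+)^*}e^{-\pi\sigma^2\|w\|^2}\le3/2$ for $\sigma=40(\log_2r+2)$. By Poisson summation, for every $u\in U$ the sum
\[
\rho(u)=\sum_{y\in u+\Lambda^+}e^{-\pi\|y\|^2/\sigma^2}
\]
lies between $1/2$ and $3/2$ times $\sigma^{\dim U}/\det\Lambda^+$. Draw $y\in u+\Lambda^+$ with probability proportional to its term. For $\theta\in U$, completing the square gives
\[
\mathbb{E}\,e^{2\pi\theta\cdot y/\sigma^2}=e^{\pi\|\theta\|^2/\sigma^2}\,\frac{\rho(u-\theta)}{\rho(u)}\le3e^{\pi\|\theta\|^2/\sigma^2}.
\]
Let $\theta$ be the projection of $\pm\lambda e_d$ onto $U$. Markov's inequality yields $\Pr[|y_d|\ge\lambda]\le6e^{-\pi\lambda^2/\sigma^2}$, which is less than $1/r$ for $\lambda=\sigma\sqrt{\ln(6r)}$. So some $y\in u+\Lambda^+$ has $\|y\|_\infty<\lambda=O(\log^{3/2}n)$.

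\emph{Conclusion.} Subtract from each $T_a$ with $a\notin D$ a vector of $\Lambda^+$ that is close to its projection onto $U$. The column still represents $a$, its projection onto $U^\perp$ is unchanged, and its entries are now at most $\lambda+2$ in absolute value. Given $z$, apply the balancing theorem to the projections of the columns onto $U^\perp$, which have norm at most $2$. We obtain a rounding with $T(z-\hat z)=u+u'$, where $u\in U$ and $\|u'\|_\infty=O(\sqrt{\log n})$. Now choose $v\in\Lambda^+$ with $\|u-v\|_\infty<\lambda$.
\end{proof}

Certificates are built by the following \emph{cutting procedure}. It keeps a subfamily $A'$, initially $A$, a frame $(D,T)$ for $A'$, and a lattice $\Lambda\subseteq\Lambda_D$, initially $\Lambda_D$. These determine the polytope
\[
P=\{x\in\R^{A'}_{\ge0}:\ Tx\in\spn\Lambda,\ c(x)\le j\}\subseteq P_0 .
\]
There are two kinds of step. A cut is made only when no deletion is possible.
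\begin{itemize}
\item \emph{Deletion.} If some $d\in D$ has $x_d<1$ throughout $P$, append $e_d$ to the certificate and remove $d$ from $A'$. Stop if $A'$ is empty. Otherwise choose a new frame and reset $\Lambda$ to the new $\Lambda_D$.
\item \emph{Cut.} Take a nonzero $w\in\Lambda^*$ with $|w\cdot y|<1$ for all $y\in TP$. Since $\Lambda=\Z^D\cap\spn\Lambda$, some $\hat w\in\Z^D$ agrees with $w$ on $\Lambda$. Append $T^{\top}\hat w$ to the certificate and replace $\Lambda$ by $\Lambda\cap w^\perp$.
\end{itemize}
By induction, $P_i\subseteq P$ after $i$ steps, so each appended vector satisfies condition~1. If $A'$ becomes empty, we have a $j$-certificate. A cut lowers the rank of $\Lambda$, so there are at most $|A|(r_0+1)$ steps.

\begin{proposition}\label{pr:slack}
If no deletion is possible, then some $x^*\in rP$ has $x^*_d\ge1$ for all $d\in D$, where $r=|D|$. Moreover, every $y\in\spn\Lambda$ with $\|y\|_1=1$ lies in $2TP-TP$.
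\end{proposition}

\begin{proof}
For each $d\in D$ choose $x^d\in P$ with $x^d_d\ge1$, and put $x^*=\sum_dx^d$. Given $y$, the point $x=\sum_d|y_d|x^d$ lies in $P$. We have $x+y\ge0$, $T(x+y)=Tx+y\in\spn\Lambda$ and $c(x+y)\le j+1\le2j$. So $x+y\in2P$, and $y=T(x+y)-Tx$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cert}]
Run the procedure with the frames of Proposition~\ref{pr:frame}, which have error $K=O(\log^{3/2}n)$. Suppose that $A'$ is nonempty and no step is possible. By Proposition~\ref{pr:slack}, $TP$ is full-dimensional in $\spn\Lambda$. Since $0\in TP$ and there is no cut, each nonzero $w\in\Lambda^*$ varies by at least $1$ on $TP$. By flatness, $KTx^*+F(r)TP$ contains a point of $\Lambda$; this is trivial if $\Lambda=\{0\}$. That point is $Tz$ for some $z\in Kx^*+F(r)P$. Proposition~\ref{pr:round} now gives
\[
\tau\le(Kr+F(r))j+(2K+1)r=O(jn\log^4n).
\]
For large $C$ this contradicts the hypothesis. So the procedure ends with a $j$-certificate.

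We bound its size. By Proposition~\ref{pr:slack}, a cut $w$ satisfies $|w\cdot y|\le3\|y\|_1$ on $\spn\Lambda$, so $\|w\|\le3\sqrt r$. By~(\ref{eq:dual}) and~(\ref{eq:had}), we always have $\det\Lambda\le r^{(n+1)/2}(3\sqrt r)^r$. Hence a reduced basis of the integer lattice $\Lambda$, and the values of $w$ on it, have size polynomial in $n$. The linear Diophantine system defining $\hat w$ then has a solution of polynomial size~\cite[Chapter~5]{Sch86}. The entries of $T$ are small, so each entry of $T^\top\hat w$ has size polynomial in $n$.

For the last assertion, apply Proposition~\ref{pr:lists}. If it finds a trade, then $\tau=2$. Otherwise $A$ is available. Yes-instances are witnessed by zero sums of cost at most $j$, and no-instances by $j$-certificates.
\end{proof}

We turn to hardness. Both of our reductions pass through systems of linear equations. A \emph{solution} of such a system always means one in nonnegative integers.

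\begin{proposition}\label{pr:embed}
Let $Mx=0$ be a system with coefficients in $\{0,\pm1\}$ and with an unknown $t$ that is positive in every nonzero solution. Let $s$ be the number of equations plus unknowns, let $s'$ be $s$ plus the number of nonzero coefficients, and let $L\ge1$ be an integer. For each type $\alpha$, one can compute in polynomial time a game $(N,\alpha(\Gamma))$ and an integer $j=O(s'L)$ such that:
\begin{enumerate}
\item if some solution has $t=1$ and $\|x\|_1\le L$, then $\tau(\Gamma)\le j$;
\item a trade of length $\ell$ yields, in polynomial time, a solution with $1\le t\le4\ell/j$.
\end{enumerate}
The game has $O(s'+\log L)$ players, and only $O(s+\log L)$ if $\alpha\in\{\cWm,\cLM\}$.
\end{proposition}

\begin{proof}
Call $\alpha\in\{\cWm,\cLM\}$ the \emph{dense case} and $\alpha\in\{\cW,\cL\}$ the \emph{sparse case}.

\emph{The system.} In the sparse case, give each occurrence of an unknown its own copy, and equate consecutive copies. Then move the negative terms of each original equation to the right, and evaluate each side by a chain of partial sums. Now every row and column has $O(1)$ nonzero entries. There are $O(s')$ unknowns, each determined by the old solution $x$ and at most $\|x\|_1$. We multiply $L$ by their number.

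In both cases let $g$ be least with $2^g\ge L$. Put $t_0=t$ and add unknowns and equations $t_i'=t_i$ and $t_{i+1}=t_i+t_i'$ for $0\le i<g$. Keep the name $Mx=0$ for the new system. Every solution has $\|x\|_1\ge2^gt$, and the solution in item~1 extends to one with $\|x\|_1\le4\cdot2^g$. Put $j=8\cdot2^g$. It suffices to construct a game whose trades correspond to the nonzero solutions $x$ and have length $2\|x\|_1$.

\emph{The vectors.} Let $J$ be the disjoint union of the sets of rows and columns of $M$. For a column $i$, let $u_i^+\in\{0,1\}^J$ indicate $i$ itself and the rows in which the column has entry $1$. Define $u_i^-$ in the same way from the entries $-1$. A combination of the vectors $u_i^+$ and $-u_i^-$ vanishes if and only if the two have the same coefficient $x_i$ for each $i$, and $Mx=0$. We add coordinates to these vectors, and choose linear forms that vanish on all of them.
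\begin{itemize}
\item Dense case. Replace $\pm u$, where $u\in\{0,1\}^J$, by $\pm(1,u,\one-u)$. Name the coordinates $0$, $c$ and $\bar c$, for $c\in J$. The forms are $y_c+y_{\bar c}-y_0$.
\item Sparse case. For each pair $c,c'$ of distinct elements that lie in the support of a common vector, add a coordinate $cc'$. On each vector $y$ of the family its value is $y_c-y_{c'}$. The forms are $y_{cc'}-y_c+y_{c'}$.
\end{itemize}
We obtain a family $V$ of nonzero vectors in $\{0,\pm1\}^E$, for an index set $E$, with the same vanishing combinations as before. In the sparse case all supports have size at most some constant $\sigma$. In both cases,
\begin{equation}\label{eq:rigid}
\text{if all forms vanish at $y$ and $\supp y\subseteq\supp v$ with $v\in V$, then $y\in\R v$.}
\end{equation}
Indeed, in the dense case the forms make $y$ equal to $y_0$ throughout $\supp v$. In the sparse case $y_{cc'}=0$ for $c,c'\in J\cap\supp v$. So $y$ is constant on $J\cap\supp v$, and its values on $J$ determine the rest.

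\emph{The game.} The players are a \emph{selector} $g_v$ for each $v\in V$ and two players $p_e^+,p_e^-$ for each $e\in E$. We use the same symbols for their indicator variables. The \emph{tests} are the affine functions
\[
f_*=\sum_vg_v-1,\qquad f_e=p_e^++p_e^--\sum_v|v_e|g_v\quad(e\in E),
\]
together with the forms evaluated at $y=p^+-p^-$. In the dense case their order is $f_*$, $f_0$, and then, for each $c\in J$ in turn, $f_c$, $f_{\bar c}$ and the form of $c$. In the sparse case we begin with the extra test
\begin{equation}\label{eq:size}
(\sigma+1)f_*+\sum_ef_e=\sum_v(\sigma+1-|\supp v|)g_v+\sum_e(p_e^++p_e^-)-(\sigma+1),
\end{equation}
followed by $f_*$, all the $f_e$, and the forms.

Suppose that all tests vanish on a coalition. Then it has exactly one selector $g_v$, and $y$ has entries $\pm1$ on $\supp v$ and $0$ elsewhere. By~(\ref{eq:rigid}), $y=\pm v$. This leaves two coalitions for each $v$, namely $X_v$ with $y=v$ and $Y_v$ with $y=-v$, and all tests do vanish on them. Let every $X_v$ win and every $Y_v$ lose. Any other coalition wins if and only if its first nonzero test is positive. Each player has a positive coefficient in the first test in which it occurs. So adding a player strictly increases the vector of tests in the lexicographic order, and we have defined a simple game.

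In a trade, the test vectors have the same sum on both sides. They are lexicographically nonnegative on the winning side and nonpositive on the losing side, so all of them are zero. The trade therefore uses only the $X_v$ and $Y_v$. The selectors force $X_v$ and $Y_v$ to have the same multiplicity $m_v$. The other players are then balanced exactly when $\sum_vm_vv=0$. This is the required correspondence, with length $\sum_vm_v=2\|x\|_1$. The number of players is as claimed.

\emph{The lists.} In the sparse case, all coalitions with more than $\sigma+1$ players win by~(\ref{eq:size}). So $\cL$ can be listed in polynomial time. For $\alpha=\cW$ we output the dual game.

In the dense case the game has a decision tree with $O(n^2)$ leaves. Query the selectors, stopping when two are present. If exactly one is present, query $p_0^\pm$ and then the blocks $p_c^\pm,p_{\bar c}^\pm$ in order, stopping at the first nonzero test. Two answers for $p_0^\pm$ make $f_0$ vanish. After that, only one of the sixteen answers for each block makes its three tests vanish. So each selector contributes $O(n)$ leaves. A minimal winning coalition is the set of players found present on the path to its leaf. A maximal losing coalition is the complement of the set found absent. Both lists can thus be extracted from the tree.
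\end{proof}

\begin{theorem}\label{th:hard}
For every $0<\varepsilon<1$ and each type $\alpha$, the $(\alpha,n^{1-\varepsilon})$-gap trade problem is \NP-hard under deterministic many-one reductions, even if $j$ is written in unary.
\end{theorem}

\begin{proof}
Let $\phi$ be a 3-CNF formula with $m$ clauses. Take a coordinate for each variable and each pair of clauses containing it, and let $s$ be the number of coordinates, padded to be at least $2$. To a satisfying assignment of clause $i$ associate the vector of $\F_2^s$ that records its values in the coordinates involving clause $i$ and is zero elsewhere. These vectors form a set $O_i$ with $|O_i|\le7$. The formula is satisfiable if and only if $0\in O_1+\dots+O_m$.

\emph{Hash functions.} Fix an integer $\kappa\ge9$. Let $b$ be the least power of two with $b\ge\max(\kappa s,m+1,16)$, and put
\[
q=b^\kappa,\qquad h=b^{\kappa-2},\qquad Q=b^{\kappa(\kappa-2)-1}.
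\]
Regard the elements of $\F_2^s$ as polynomials over $\F_q$ of degree less than $s$. Compute an irreducible polynomial $R$ of degree $s$ over $\F_q$~\cite{Sh90}. For $y\in\F_q$ define
\[
H_y(f)=\big((f^{h^i}\bmod R)(y)\big)_{0\le i<\kappa}\in\F_q^\kappa .
\]
These maps are additive, because $q$ and $h$ are powers of two. The coordinate $i=0$ shows that two distinct polynomials have the same image for at most $b$ values of $y$. Guruswami, Umans and Vadhan~\cite[Theorem~3.3]{GUV09} proved that every set $S$ with $|S|\le h^\kappa=bQ$ satisfies
\[
\sum_y|H_y(S)|\ge\big(q-(s-1)(h-1)\kappa\big)|S|.
\]
The right side is at least $(1-1/b)q|S|$. Hence, for such a set,
\begin{equation}\label{eq:expand}
|H_y(S)|\ge|S|/2\quad\text{for at least $7/8$ of the values $y$.}
\end{equation}

\emph{The system.} There is a \emph{question} $i$ for $1\le i\le m$, with answers in $O_i$. There is also a question $(i,y)$ for $0\le i\le m$ and $y\in\F_q$, with answers in $\F_q^\kappa$. Its intended answer is the hash of the sum of the first $i$ chosen vectors. An assignment $\beta$ of answers to some questions is \emph{valid} if it satisfies each of
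\[
\beta(0,y)=0,\qquad \beta(m,y)=0,\qquad \beta(i,y)=\beta(i-1,y)+H_y(\beta(i))
\]
whose questions it all answers. The system of \emph{level} $\ell$ has an unknown $x_\beta$ for every valid assignment to at most $\ell$ questions. For each such $\beta$ with fewer than $\ell$ questions, and each further question, it has the equation
\[
x_\beta=\sum_{\beta'}x_{\beta'},
\]
where $\beta'$ ranges over the valid extensions of $\beta$ to that question. Let $t=x_\emptyset$. Given a solution, call $\beta$ \emph{live} if $x_\beta>0$. Restrictions of live assignments are live, so $t>0$ in a nonzero solution. Also, a live assignment has a live extension to any larger set of at most $\ell$ questions. If $\phi$ is satisfiable, the intended answers give a $0/1$ solution with $t=1$.

We claim that if a nonzero solution of level $\ell\ge8\kappa+1$ has at most $Q$ live answers to each single question, then $\phi$ is satisfiable.

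To prove the claim, we construct nonempty sets $S_i\subseteq O_1+\dots+O_i$ with $|S_i|\le2Q$, and sets of tuples $\cY_i\subseteq\F_q^{2\kappa}$. The set $\cY_i$ will omit at most a fraction $ib^{-2\kappa}<1/2$ of all tuples, and the following will hold.
\begin{itemize}
\item[(a)] Let $Y,Y'\in\cY_i$, and let $y$ range over their entries. The live assignments to the questions $(i,y)$ are exactly the assignments $(H_y(f))_y$ with $f\in S_i$.
\item[(b)] For $Y\in\cY_i$, the map $f\mapsto(H_y(f))_{y\in Y}$ is injective on $S_i\cup\{0\}$.
\end{itemize}
Start with $S_0=\{0\}$ and $\cY_0=\F_q^{2\kappa}$. Now let $i\ge1$ and $Y,Y'\in\cY_{i-1}$. Consider the question $i$ together with the questions $(i-1,y)$, for $y$ in $Y$ or $Y'$. By (a) and (b), their live assignments correspond to a nonempty set $Z(Y,Y')\subseteq S_{i-1}\times O_i$. Restricting to the entries of $Y$ and using (b), we get $Z(Y,Y')=Z(Y,Y)$. Likewise $Z(Y,Y')=Z(Y',Y')$. So this set $Z$ does not depend on the tuples. Put
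\[
S_i=\{f+o:(f,o)\in Z\}.
\]
Adding the questions $(i,y)$ brings the total to at most $8\kappa+1$. In a live extension, validity and additivity force their answers to be $H_y(f+o)$. Hence $S_i$ satisfies (a) for all $Y,Y'\in\cY_{i-1}$.

We have $|S_i|\le14Q\le bQ$. More than half of the elements of $\F_q$ occur as the first entry of a tuple in $\cY_{i-1}$. By~(\ref{eq:expand}), one of them has $|H_y(S_i)|\ge|S_i|/2$. All members of $H_y(S_i)$ are live answers to $(i,y)$, so $|S_i|\le2Q$. Finally, obtain $\cY_i$ from $\cY_{i-1}$ by removing the tuples that violate (b). They form at most a fraction $(bQ)^2(b/q)^{2\kappa}=b^{-2\kappa}$ of all tuples. This completes the construction. The only valid answer to $(m,y)$ is $0$, so (a) and (b) give $S_m=\{0\}$. The claim follows.

\emph{The gap.} Suppose that $\phi$ is unsatisfiable, and take a nonzero solution of level $\ell\ge8\kappa+1$. Some question has more than $Q$ live answers. Their values sum to $t$, so one of them, $\beta_0$, has $1\le x_{\beta_0}\le t/Q$. Put $x'_\beta=x_{\beta\cup\beta_0}$ when $\beta\cup\beta_0$ is a valid assignment, and $x'_\beta=0$ otherwise. This is a nonzero solution of level $\ell-1$ with $x'_\emptyset=x_{\beta_0}$. By induction, $t\ge Q^{\ell-8\kappa}$.

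Take $\ell=\kappa^2$ and apply Proposition~\ref{pr:embed}, with $L$ the number of unknowns. There are $O(b^{\kappa^2+\kappa+1})$ pairs of a question and an answer. Hence $j$ is polynomial in $b$, and
\[
n=O\big(b^{(\kappa^2+\kappa+1)(\kappa^2+1)}\big),
\]
with a constant depending on $\kappa$. If $\phi$ is satisfiable then $\tau\le j$. Otherwise
\[
\tau\ge\tfrac14\,j\,b^{(\kappa^2-2\kappa-1)(\kappa^2-8\kappa)} .
\]
The ratio of the two exponents tends to $1$ as $\kappa$ grows. For a suitable $\kappa=\kappa(\varepsilon)$ the gap therefore exceeds $n^{1-\varepsilon}$ once $b$ is large, which we ensure by repeating clauses.
\end{proof}

Thus, unless $\NP=\coNP$, no kind of polynomial-size, efficiently checkable certificate can replace $n\log^4n$ by $n^{1-\varepsilon}$ in Theorem~\ref{th:cert}.

\section{The computational complexity of finding a short trade}\label{se:short}

We now make the cutting procedure effective. A \emph{$(k,\gamma)$-oracle} solves $\gamma$-\SVP{} in lattices of rank at most $k$. By the LLL algorithm~\cite{LLL82} we may assume $\gamma\le2^k$. Our lattices have small determinant, and this lets us use an oracle of much smaller rank than theirs.

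\begin{proposition}\label{pr:dich}
Let $\Lambda\subseteq\Z^r$ be a nonzero lattice with $\det\Lambda\le\Delta$. Let $\|y\|_E=\|Ey\|$ be a norm on $\spn\Lambda$, with $E$ rational and $\|y\|_E\le\|y\|$. With a $(k,\gamma)$-oracle one can find in polynomial time one of the following:
\begin{enumerate}
\item a nonzero $w\in\Lambda^*$ with $|w\cdot y|<\|y\|_E$ for all nonzero $y\in\spn\Lambda$;
\item a basis of $\Lambda$ that, in the norm $\|\cdot\|_E$, is size-reduced and has all Gram--Schmidt lengths at most $G=k\gamma^2\Delta^{1/k}$.
\end{enumerate}
In the first case $\det(\Lambda\cap w^\perp)\le\Delta$.
\end{proposition}

\begin{proof}
The last assertion follows from~(\ref{eq:dual}), since $\|w\|<1$.

Start with an echelon basis $b_1,\dots,b_s$, in which each vector has a nonzero coordinate where all earlier ones vanish. Its standard Gram--Schmidt lengths are at least $1$ and have product at most $\Delta$. From now on, lengths, projections and duals refer to $\|\cdot\|_E$. The Gram--Schmidt lengths $\beta_i$ in this norm are no larger than the standard ones. So the conditions
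\begin{equation}\label{eq:inv}
\beta_i\le G\quad(i<u),\qquad\prod_{i\ge u}\max(1,\beta_i)\le\Delta
\end{equation}
hold for $u=1$. We show how to find $w$ or to increase $u$.

Let $\Lambda'$ be the projection of $\Lambda$ orthogonally to $b_1,\dots,b_{u-1}$. If $\rk\Lambda'\ge k$, the projections of $b_u,\dots,b_{u+k-1}$ generate a lattice of determinant at most $\Delta$. By Minkowski's theorem, the oracle finds in it a nonzero $v$ of length at most $\gamma\sqrt k\Delta^{1/k}\le G$. If $\rk\Lambda'<k$, call the oracle on the dual of $\Lambda'$. An answer of length less than $1$ defines a linear form as in item~1. Otherwise the dual has no nonzero vector shorter than $1/\gamma$. By Minkowski's theorem, the shortest lengths in $\Lambda'$ and in its dual have product at most $k$. So a call on $\Lambda'$ returns a nonzero $v$ of length at most $k\gamma^2\le G$.

Lift $v$ to $v'=\sum_{i=u}^lz_ib_i$ with $z_l\ne0$. Insert $v'$ before $b_u$ and delete $b_l$. The new sequence is independent. For each remaining $b_i$ the span of its predecessors contains the old one, so its Gram--Schmidt length does not grow. Replace the sequence by a basis of $\Lambda$ whose initial segments have the same spans~\cite[Lemma~7.1]{MG02}. This divides each Gram--Schmidt length by a positive integer. Now~(\ref{eq:inv}) holds for $u+1$. We size-reduce after every step. Since all $\beta_i$ stay at most $\max(G,\Delta)$, all bases have polynomial size.
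\end{proof}

\begin{theorem}\label{th:alg}
Let $2\le k\le n$. For each type $\alpha$, a polynomial-time algorithm with a $(k,\gamma)$-oracle solves the short trade problem within a factor $(\gamma\,n^{n/k})^{O(1)}$.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:lists} we may assume that $A$ is known. Put $\Delta=(r_0+1)^{(n+1)/2}$, so that $G=k\gamma^2n^{O(n/k)}$. We achieve the factor $(nG)^{O(1)}$.

\emph{Frames.} Process the members $a$ of $A'$ in turn, keeping a subfamily $D$ that has no nonzero relation with coefficients in $\{0,\pm1\}$. The subset sums of $D$ are distinct, so $|D|\le r_0$. Apply Proposition~\ref{pr:dich} to $\Lambda_{D\cup\{a\}}$ with $\|y\|_E=\|y\|/(r_0+1)$. Whenever it returns $w$, intersect the lattice with $w^\perp$ and repeat. No relation with coefficients in $\{0,\pm1\}$ is lost, because such a relation has $\|y\|_E\le1$. We end with a basis, possibly empty, of vectors of standard length at most $H=(r_0+1)^{3/2}G$.

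If the $a$-coordinates of this basis do not have greatest common divisor $1$, no relation with coefficients in $\{0,\pm1\}$ involves $a$, and we add $a$ to $D$. Otherwise some integer combination of the basis has $a$-coordinate $-1$. Choose a basis vector whose $a$-coordinate is largest in absolute value, and reduce the coefficients of the others modulo that coordinate, adjusting its own. All coefficients are then at most $(r_0+1)H$ in absolute value. The restriction of the combination to $D$ is our column $T_a$.

The entries of $T$ are $(nG)^{O(1)}$. Taking $\hat z=\lfloor z\rfloor$ and $v=0$ shows that the frame has error $K=(nG)^{O(1)}$. With this choice, the proof of Proposition~\ref{pr:round} is a polynomial-time algorithm.

\emph{Cuts.} Run the cutting procedure for a given $j$, finding deletions by linear programming. Suppose that no deletion is possible. If $\Lambda=\{0\}$, apply Proposition~\ref{pr:round} to $z=Kx^*$ and stop.

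Otherwise choose vertices $x^1,\dots,x^s$ of $P$ whose images under $T$ form a basis of $\spn\Lambda$. They exist by Proposition~\ref{pr:slack}. Let $\lambda(y)\in\R^s$ be the coordinates of $y$ in this basis. While some vertex $x$ has $|\lambda_i(Tx)|>2$, replace $x^i$ by $x$, as in~\cite{Le83}. Each replacement more than doubles the volume spanned by the images, and vertices have polynomial size. So this ends in polynomial time, with $\|\lambda(y)\|_\infty\le2$ on $TP$. By Proposition~\ref{pr:slack}, $\|\lambda(y)\|_\infty\le6\|y\|_1$ on $\spn\Lambda$. The norm
\[
\|y\|_E=\|\lambda(y)\|/(6r)
\]
is therefore at most $\|y\|$ everywhere and less than $1$ on $TP$.

Apply Proposition~\ref{pr:dich} to this norm. In its first case $w$ is a cut. We make it and continue, and the bound $\det\Lambda\le\Delta$ is preserved. In the second case put
\[
\mu=\lceil3r^{3/2}G\rceil,\qquad z^0=Kx^*+\mu\sum_ix^i .
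\]
Babai's nearest plane algorithm~\cite{Bab86} finds $y\in\Lambda$ with $\|y-Tz^0\|_E\le\sqrt r\,G/2$. Thus $y-Tz^0=\sum_i\delta_iTx^i$ with $|\delta_i|\le\mu$. The vector $z=z^0+\sum_i\delta_ix^i$ satisfies $Tz=y$, $z\ge Kx^*$ and $c(z)\le(K+2\mu)rj$. We apply Proposition~\ref{pr:round} and stop.

For each $j$ we thus obtain either a $j$-certificate or a trade of length $(nG)^{O(1)}j$. Try $j=1,2,4,\dots$ until a trade appears. There is no certificate for $j\ge\tau$, and $\tau\le(n+1)n^{n/2}$ by~\cite{GS11}, so there are $O(n\log n)$ rounds. In the last round, either $j=1$ or the previous certificate shows that $j<2\tau$.
\end{proof}

\begin{corollary}\label{cor:alg}
For each type $\alpha$, the short trade problem can be solved within a factor $2^{O(\sqrt{n\log\log n})}$ in deterministic polynomial time.
\end{corollary}

\begin{proof}
Block reduction~\cite{Sc87}, with the exact algorithm of~\cite{MV13} on blocks of logarithmic size, is a deterministic polynomial-time oracle with $\gamma=2^{O(k\log\log k/\log k)}$. For large $n$, take $k=\lceil\sqrt n\,\log n/\sqrt{\log\log n}\rceil$.
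\end{proof}

The next result shows that the appeal to lattice algorithms cannot be avoided.

\begin{theorem}\label{th:svp}
There is a constant $C'$ such that, for every nondecreasing function $\gamma$, the problem $O(\sqrt k\,\gamma(C'k^2))$-\SVP{} in rank $k$ reduces in polynomial time to the $(\alpha,\gamma)$-short trade problem when $\alpha\in\{\cWm,\cLM\}$. For $\alpha\in\{\cW,\cL\}$ the same holds with $C'k^4$ in place of $C'k^2$. The reductions are deterministic Turing reductions.
\end{theorem}

\begin{proof}
We first make the basis entries small. Compute an LLL-reduced basis and scale it so that $\|b_1\|=1$. While the last Gram--Schmidt length exceeds $1$, discard the last basis vector, since no shortest vector involves it. We keep the name $k$ for the rank. All Gram--Schmidt lengths now lie between $2^{-k/2}$ and $2^{k/2}$. In the orthonormal Gram--Schmidt coordinates, the basis is a triangular matrix $R$. Because it is size-reduced, both $R$ and $R^{-1}$ have norm $2^{O(k)}$.

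Choose $\eta=2^{O(k)}$ with $\|\eta Rz\|\ge2k\|z\|$ for all $z$, and compute an integer matrix $B$ whose entries are within $1$ of those of $\eta R$. Then
\[
\|Bz-\eta Rz\|\le k\|z\|\le\tfrac12\|\eta Rz\|,\qquad \|Bz\|_\infty\ge\|z\|_\infty .
\]
Let $\lambda\le2^{O(k)}$ be the least value of $\|Bz\|_\infty$ over nonzero $z\in\Z^k$. It suffices to find a nonzero $z$ with $\|Bz\|_\infty\le8\gamma\lambda$, since passing back to the given lattice loses a factor of at most $3\sqrt k$.

For a power of two $\rho\le2^{O(k)}$ and an index $h\le k$, take nonnegative integer unknowns $t,u_1,\dots,u_k$. Write $z=u-\rho t\one$ and require
\[
-\rho t\le(Bz)_i\le\rho t\quad(1\le i\le k),\qquad z_h\ge t .
\]
Slack unknowns turn these conditions into $2k+1$ equations. If $t=0$ then $Bz=0$, and all unknowns vanish. Call $(\rho,h)$ \emph{good} if $\lambda\le\rho<2\lambda$ and some $z$ attaining $\lambda$ has $z_h\ge1$. A good pair exists, and it has a solution with $t=1$ and all unknowns at most $2\rho$.

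Replace each unknown other than $t$ by a sum $\sum_l2^lx_l$ of new unknowns, with $0\le l\le\log_2(2\rho)$. There are now $O(k^2)$ unknowns, and a good pair has a $0/1$ solution with $t=1$. All coefficients lie in $[-2^g,2^g)$ for some $g=O(k)$.

Consider one equation $\sum_ia_ix_i=0$. Write $a_i=\sum_{l<g}2^la_{il}-2^ga_{ig}$ with binary digits $a_{il}$. Introduce carries $y_l,y_l'$ for $1\le l\le g$, put $y_0=0$, and replace the equation by
\[
\sum_ia_{il}x_i+y_l=y_{l+1}+y'_{l+1},\quad y'_{l+1}=y_{l+1}\quad(0\le l<g),\qquad y_g=\sum_ia_{ig}x_i .
\]
These imply the old equation. Conversely, a solution of the old equation extends uniquely, by $y_l=2^{-l}\sum_i(a_i\bmod2^l)x_i$, and this is an integer between $0$ and $\sum_ix_i$.

The resulting system has coefficients in $\{0,\pm1\}$ and $O(k^2)$ equations and unknowns. For a good pair it has a solution with $t=1$ whose entries sum to at most $L=O(k^4)$. Proposition~\ref{pr:embed} gives a game with $O(k^2)$ or $O(k^4)$ players, according to the type. For every pair $(\rho,h)$ whose game is not weighted, ask for a short trade and decode it. The decoded $z$ is nonzero because $z_h\ge t\ge1$. For a good pair the trade has length at most $\gamma j$. Then $t\le4\gamma$, and $\|Bz\|_\infty\le\rho t\le8\gamma\lambda$. We return the best $z$ found.
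\end{proof}

\begin{corollary}\label{cor:equiv}
For each type $\alpha$, the short trade problem can be solved in polynomial time within some factor polynomial in $n$ if and only if \SVP{} can be solved in polynomial time within some factor polynomial in the rank. For $\alpha\in\{\cWm,\cLM\}$ and $0<\varepsilon<1/2$, a polynomial-time algorithm with factor $2^{n^{1/2-\varepsilon}}$ would solve $2^{O(k^{1-2\varepsilon})}$-\SVP{} in rank $k$ in polynomial time.
\end{corollary}

\begin{proof}
Use Theorem~\ref{th:alg} with $k=n$, and Theorem~\ref{th:svp}.
\end{proof}

\section{Remaining Problems}

The results in Table~\ref{tab:sum} leave several questions open. Three of the four logarithmic factors in Theorem~\ref{th:cert} come from the flatness bound that we quoted, and we do not know whether any of them is needed.

\begin{quote}
Linear certificate problem.

\texttt{Question:} Is there a constant $C$ such that every $Cnj$-trade robust game with $n$ players has a $j$-certificate?
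\end{quote}

For games given by $\cW$ or $\cL$, Theorem~\ref{th:svp} is an obstacle only to factors $2^{n^{1/4-\varepsilon}}$. Corollary~\ref{cor:alg} may therefore be improvable for these two types.

Finally, Corollary~\ref{cor:equiv} compares search problems, and our algorithm uses the vectors that the oracle returns. We do not know whether the gap trade problem with a large polynomial gap reduces to the decision version of \SVP{} with a polynomial gap.

\begin{thebibliography}{99}\small

\bibitem{AH10} I.~Aliev and M.~Henk. LLL-reduction for integer knapsacks. arXiv:1012.3182, 2010.

\bibitem{Bab86} L.~Babai. On Lov\'asz' lattice reduction and the nearest lattice point problem. \emph{Combinatorica}, 6, 1986.

\bibitem{Ba98} W.~Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures \& Algorithms}, 12, 1998.

\bibitem{BK22} L.~Barto and M.~Kozik. Combinatorial gap theorem and reductions between promise CSPs. In \emph{SODA}, 2022.

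\bibitem{CL15} J.~H. Cheon and C.~Lee. Approximate algorithms on lattices with small determinant. Cryptology ePrint Archive, 2015.

\bibitem{CCT87} W.~Cook, C.~R. Coullard and G.~Tur\'an. On the complexity of cutting-plane proofs. \emph{Discrete Applied Mathematics}, 18, 1987.

\bibitem{ES06} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer cones. \emph{Operations Research Letters}, 34, 2006.

\bibitem{El61} C.~C. Elgot. Truth functions realizable by single threshold organs. In \emph{Switching Circuit Theory and Logical Design}, 1961.

\bibitem{FMOS11} J.~Freixas, X.~Molinero, M.~Olsen and M.~Serna. On the complexity of problems on simple games. \emph{RAIRO Operations Research}, 45, 2011.

\bibitem{GUV09} V.~Guruswami, C.~Umans and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{Journal of the ACM}, 56, 2009.

\bibitem{GS11} T.~Gvozdeva and A.~Slinko. Weighted and roughly weighted simple games. \emph{Mathematical Social Sciences}, 61, 2011.

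\bibitem{HS26} I.~M. Hair and A.~Sahai. Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$. arXiv:2608.14529, 2026.

\bibitem{Han26} B.~Han. Prescribing the shortest trade in a simple game. arXiv:2612.39748, 2026.

\bibitem{KM21} A.~Kawana and T.~Matsui. Trading transforms of non-weighted simple games and integer weights of weighted simple games. arXiv:2101.07621, 2021.

\bibitem{LLS90} J.~C. Lagarias, H.~W. Lenstra and C.~P. Schnorr. Korkin--Zolotarev bases and successive minima of a lattice and its reciprocal lattice. \emph{Combinatorica}, 10, 1990.

\bibitem{LLL82} A.~K. Lenstra, H.~W. Lenstra and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Mathematische Annalen}, 261, 1982.

\bibitem{Le83} H.~W. Lenstra. Integer programming with a fixed number of variables. \emph{Mathematics of Operations Research}, 8, 1983.

\bibitem{LSV86} L.~Lov\'asz, J.~Spencer and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics}, 7, 1986.

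\bibitem{MG02} D.~Micciancio and S.~Goldwasser. \emph{Complexity of Lattice Problems}. Kluwer, 2002.

\bibitem{MV13} D.~Micciancio and P.~Voulgaris. A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations. \emph{SIAM Journal on Computing}, 42, 2013.

\bibitem{MOS15} X.~Molinero, M.~Olsen and M.~Serna. On the complexity of exchanging. arXiv:1503.06052, 2015.

\bibitem{OA26} OpenAI. Ten advances in mathematics and theoretical computer science (chapter on the closest vector problem). Manuscript, 2026.

\bibitem{PS85} U.~N. Peled and B.~Simeone. Polynomial-time algorithms for regular set-covering and threshold synthesis. \emph{Discrete Applied Mathematics}, 12, 1985.

\bibitem{RS24} O.~Regev and N.~Stephens-Davidowitz. A reverse Minkowski theorem. \emph{Annals of Mathematics}, 199, 2024.

\bibitem{RR23} V.~Reis and T.~Rothvoss. The subspace flatness conjecture and faster integer programming. In \emph{FOCS}, 2023.

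\bibitem{Sc87} C.~P. Schnorr. A hierarchy of polynomial time lattice basis reduction algorithms. \emph{Theoretical Computer Science}, 53, 1987.

\bibitem{Sch86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{SA90} H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics}, 3, 1990.

\bibitem{Sh90} V.~Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Mathematics of Computation}, 54, 1990.

\bibitem{St96} B.~Sturmfels. \emph{Gr\"obner Bases and Convex Polytopes}. American Mathematical Society, 1996.

\bibitem{TZ92} A.~D. Taylor and W.~S. Zwicker. A characterization of weighted voting. \emph{Proceedings of the American Mathematical Society}, 115, 1992.

\bibitem{TZ99} A.~D. Taylor and W.~S. Zwicker. \emph{Simple Games: Desirability Relations, Trading, Pseudoweightings}. Princeton University Press, 1999.

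\end{thebibliography}

\end{document}
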